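# A Least-Squares Approach to Economic Lot-Sizing Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the economic lot-sizing (ELS) game with backlogging, in which all retailers face the same non-decreasing concave ordering costs and the same non-negative linear holding and backlogging costs. Chen and Zhang proved that the core of this game is non-empty and that, given access to the values of the ordering costs, a core allocation can be computed in polynomial time. We give a short proof of their theorem.

Our approach is to take the incremental costs from the usual dynamic program and fit prices to them by least squares, subject to bounds on the change in price between adjacent periods. A single perturbation argument shows that the fitted prices define a core allocation. The proof uses no linear programming duality, no integrality theorem and no structure theorem for optimal ordering plans.

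## 1 Introduction

In the economic lot-sizing (ELS) model, a retailer must meet known demands for one product over $T$ periods. A unit may be ordered early and held in inventory, or ordered late at a backlogging penalty. When ordering costs are concave, several retailers can save by pooling their orders. They must then divide the joint cost so that no group would do better on its own. Such a division is a core allocation of the ELS game.

Van den Heuvel et al. [10] showed that the core is non-empty for setup-plus-linear ordering costs without backlogging. Chen and Zhang [3] allowed backlogging and general concave ordering costs, and showed that a core allocation can be found in polynomial time. In the spirit of Owen [8], they charge each unit of demand a dual price. Not every optimal dual solution works, and most of their proof is spent transforming a given solution into one that does.

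Later, Gopaladesikan, Uhan and Zou [4] gave a combinatorial primal-dual algorithm for ELS games with concave ordering costs, and Toriello and Uhan [9] computed allocations that remain stable over time. Guardiola, Meca and Puerto [5] proved non-emptiness of the core for a model with setup costs, backlogging and retailer-dependent costs. We know [4] and [9] through their abstracts, so our detailed comparison in Section 5 is with [3].

In this paper, we reprove the main theorem of Chen and Zhang [3, Theorem 2] in full generality. We choose the prices by one least-squares problem. The proof rests on the following observation. The periods that a deviating coalition would most like to serve from a given order form an interval, and the prices on that interval can all be lowered without violating the constraints. Optimality of the fit then shows that the interval is not overcharged.

Several ingredients are borrowed. Incremental costs and the bounds on adjacent prices both come from [3]. So does the fact that these bounds make the profitable periods an interval, which is used there to compare two formulations with setup costs. Replacing a concave cost by its tangent lines is standard [3, 7]. Our least-squares problem is a weighted Lipschitz regression [1], and perturbing a level set is a familiar argument in isotonic regression [2]. Our contribution is to use this regression to select the prices, and to read the core inequalities from its optimality condition.

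## 2 Preliminaries

### 2.1 The Economic Lot-Sizing Problem

For each period $t=1,\dots,T$, we are given

- an ordering cost $c_t:[0,\infty)\to\mathbb R$, which is non-decreasing and concave with $c_t(0)=0$, and may jump at zero;
- a unit holding cost $h_t^+\ge0$ and a unit backlogging cost $h_t^-\ge0$.

The cost of meeting a demand vector $x\in\mathbb R^T_+$ is

$$
\begin{aligned}
C(x):=\ \min\ & \sum_{t=1}^T\big\{c_t(z_t)+h_t^+I_t^++h_t^-I_t^-\big\}\\
\text{s.t. }\ & z_t+I_{t-1}^+-I_{t-1}^-=x_t+I_t^+-I_t^-,\quad t=1,\dots,T,\\
& I_0^+=I_0^-=I_T^-=0,\qquad z,\,I^+,\,I^-\ge0 .
\end{aligned}\tag{1}
$$

The condition $I_T^-=0$, which [3] states in words, says that all demand is eventually met. The variant without it is covered by appending a period with zero demand and zero costs.

It is convenient to account for cost order by order. Write $|x|=\sum_tx_t$, and define

$$
h(k,t)=\begin{cases}\sum_{r=k}^{t-1}h_r^+,& t\ge k,\\[2pt] \sum_{r=t}^{k-1}h_r^-,& t<k,\end{cases}
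\qquad
w_k(x)=c_k(|x|)+\sum_{t=1}^Th(k,t)\,x_t .
$$

Thus $w_k(x)$ is the cost of serving $x$ from a single order in period $k$. The usual decomposition of a flow gives

$$
C(x)=\min\Big\{\sum_{k=1}^Tw_k(x^k)\ :\ x^1+\dots+x^T=x,\ \ x^k\in\mathbb R^T_+\Big\}.\tag{2}
$$

Indeed, each splitting in (2) defines a plan for (1) of the same cost. Conversely, given a plan, match the ordered units to the demanded units in chronological order, and let $x^k_t$ be the amount ordered in period $k$ for period $t$. Then $|x^k|\le z_k$. Between periods $r$ and $r+1$, the matching carries at most $I_r^+$ units forward and at most $I_r^-$ units backward. Hence the splitting costs no more than the plan.

### 2.2 The Economic Lot-Sizing Game

Let $N=\{1,\dots,n\}$ be the set of retailers, where retailer $a$ has demand $d^a\in\mathbb Z^T_+$. A coalition $S\subseteq N$ has demand $d^S=\sum_{a\in S}d^a$ and cost $F(S)=C(d^S)$.

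**Definition 1.** *A vector $l\in\mathbb R^N$ is in the core of the ELS game $(N,F)$ if $\sum_{a\in N}l_a=F(N)$ and $\sum_{a\in S}l_a\le F(S)$ for every $S\subseteq N$.*

We write $d=d^N$ and assume $d\ne0$, since otherwise $l=0$ is in the core. For statements about running time, we assume that the $h_t^\pm$ are rational, and that each $c_t$ has rational values at the integers which can be computed in polynomial time.

## 3 Existence of a Core Allocation

We proceed in three steps. We first split the cost of a feasible plan among the periods. We then fit unit prices to these shares. Finally, we show that no single order can undercut the fitted prices.

Let $d[i,j]$ be the vector that agrees with $d$ in periods $i,\dots,j$ and is zero elsewhere. Consider the classical recursion (cf. Zangwill [11])

$$
f_0=0,\qquad f_j=\min_{1\le i\le k\le j}\big\{f_{i-1}+w_k(d[i,j])\big\},\quad j=1,\dots,T.\tag{3}
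$$

Unwinding (3) partitions the horizon into intervals, each served by one of its own periods, at total cost $f_T$. Hence $f_T\ge C(d)$. The incremental costs $m_t=f_t-f_{t-1}$ sum to $f_T$, and (3) gives

$$
\sum_{t=i}^jm_t\le w_k(d[i,j])\qquad\text{for all } i\le k\le j.\tag{4}
$$

It is tempting to charge $m_t/d_t$ per unit of demand in period $t$. The following example shows that this can fail.

**Example 1.** Let $T=3$ and $h_t^\pm=1$. A positive order of any size costs $3$, $2$ and $1$ in periods 1, 2 and 3, respectively. Let $d^1=(1,0,1)$ and $d^2=(0,2,0)$. Then $(f_1,f_2,f_3)=(3,3,4)$, and the unit prices $m_t/d_t$ are $(3,0,1)$. Retailer 1 is charged $4$, but can serve itself from period 3 at cost $3$.

We therefore let the prices $b=(b_1,\dots,b_T)$ solve

$$
\begin{aligned}
\min\ & Q(b):=\sum_{t=1}^T\Big(\tfrac12d_tb_t^2-m_tb_t\Big)\\
\text{s.t. }\ & -h_t^-\le b_{t+1}-b_t\le h_t^+,\qquad t=1,\dots,T-1.
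\end{aligned}\tag{5}
$$

When all $d_t$ are positive, $Q(b)$ equals $\frac12\sum_td_t(b_t-m_t/d_t)^2$ up to a constant. The form (5) also accommodates zero demands. An optimal solution exists: $b=0$ is feasible, the differences $b_t-b_1$ are bounded on the feasible set, and so $Q(b)=\frac12|d|\,b_1^2+O(|b_1|+1)$ there.

In Example 1, the solution is $b=(5/3,\,2/3,\,1)$. The retailers pay $8/3$ and $4/3$, against stand-alone costs of $3$ and $2$.

**Lemma 1.** *Assume that $m$ satisfies (4) and that $b$ is an optimal solution to (5). Then $b\cdot d=\sum_tm_t$, and*

$$
b\cdot x\le w_k(x)\qquad\text{for every period $k$ and every } 0\le x\le d .
$$

*Proof.* Adding the same constant to all prices preserves feasibility. The derivative of $Q$ in this direction, which is $\sum_t(d_tb_t-m_t)$, must therefore vanish. This proves the first claim.

For the second claim, fix $k$ and $x$. The case $x=0$ is trivial. Otherwise, concavity gives numbers $K$ and $\lambda$ such that $c_k(z)\le K+\lambda z$ for all $z\ge0$, with equality at $z=|x|$. Define

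$$
v_t=b_t-h(k,t),\qquad A=\{t:v_t>\lambda\}.
$$

Since $0\le x\le d$,

$$
b\cdot x-w_k(x)=\sum_{t=1}^T(v_t-\lambda)x_t-K\ \le\ \sum_{t\in A}(v_t-\lambda)d_t-K.\tag{6}
$$

We show that the right-hand side is at most zero. If $A$ is empty, this holds because $K\ge c_k(0)=0$, so assume that it is not. The constraints of (5) say precisely that

$$
v_{t+1}-v_t=\begin{cases}b_{t+1}-b_t+h_t^-\ \ge0,& t<k,\\ b_{t+1}-b_t-h_t^+\ \le0,& t\ge k.\end{cases}\tag{7}
$$

Thus $v$ rises up to period $k$ and falls afterwards, and $A=\{i,\dots,j\}$ for some $i\le k\le j$.

Now lower all prices in $A$ by $\epsilon>0$. This changes only two differences: it decreases $b_i-b_{i-1}$ if $i>1$, and increases $b_{j+1}-b_j$ if $j<T$. By the definition of $A$, we have $v_{i-1}<v_i$ and $v_{j+1}<v_j$. So by (7), the two constraints that oppose these changes are slack, and the new prices are feasible for small $\epsilon$. Optimality of $b$ then gives $\sum_{t\in A}(d_tb_t-m_t)\le0$. Together with (4), this yields

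$$
\sum_{t\in A}d_tb_t\ \le\ \sum_{t\in A}m_t\ \le\ w_k(d[i,j])\ \le\ K+\sum_{t\in A}\big(\lambda+h(k,t)\big)d_t .
$$

Hence the right-hand side of (6) is at most zero. $\square$

**Theorem 1.** *Under the assumptions of Section 2, let $m$ be the incremental costs from (3), and let $b$ be any optimal solution to (5). Then the allocation $l_a=b\cdot d^a$, $a\in N$, is in the core of the ELS game.*

*Proof.* Let $S\subseteq N$, and take an optimal splitting $d^S=x^1+\dots+x^T$ in (2). Each part satisfies $0\le x^k\le d$, so Lemma 1 gives

$$
\sum_{a\in S}l_a=\sum_kb\cdot x^k\le\sum_kw_k(x^k)=F(S).
$$

Lemma 1 also gives $\sum_{a\in N}l_a=b\cdot d=f_T\ge F(N)$. Thus equality holds for $S=N$. $\square$

## 4 Computing a Core Allocation

We use one general result, due to Kozlov, Tarasov and Khachiyan [6]: if a convex quadratic program with linear constraints and rational data has an optimal solution, then one can be found exactly in time polynomial in the length of the input.

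**Theorem 2.** *Consider the ELS game with backlogging, non-decreasing concave ordering costs, and non-negative linear holding and backlogging costs, all common to the retailers. Its core is non-empty. Under the input assumptions of Section 2.2, a core allocation can be computed in polynomial time.*

*Proof.* Recursion (3) has $O(T^3)$ terms, and each $f_j$ is a sum of at most $T$ numbers $w_k(d[i,i'])$. So $m$ is computable in polynomial time. Problem (5) is a convex quadratic program with $T$ variables and $2(T-1)$ constraints, so $b$ is too. Now apply Theorem 1. $\square$

This completes the proof of the main result. The general-purpose solver can also be avoided, as we show in the appendix.

**Proposition 1.** *Under the same assumptions, the allocation in Theorem 1 can be computed with $O(nT+T^3)$ arithmetic operations, comparisons and evaluations of the ordering costs, on numbers of polynomial length.*

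**Remark 1.** The game without backlogging is covered as well. Set every $h_t^-$ equal to a number $M>\sum_tc_t(d_t)$. Then $f_T<M$, so the integral plan given by (3) backlogs nothing. Allowing backlogging at this cost therefore leaves $F(N)$ unchanged and cannot increase any $F(S)$. Hence the allocation in Theorem 1 is also in the core of the game without backlogging.

## 5 Comparison with the Duality Approach

Chen and Zhang [3] work with the dual linear program

$$
\max\Big\{\beta\cdot d\ :\ \sum_{t=i}^j\beta_td_t\le w_k(d[i,j])\ \text{ for all } i\le k\le j\Big\}.\tag{8}
$$

Their proof has three parts.

1. The value of (8) is $C(d)$. This rests on Zangwill's description of optimal plans (their Proposition 2 and Lemma 1).
2. A feasible solution that obeys the constraints of (5) remains feasible when demand decreases (their Lemmas 2 and 3).
3. Every feasible solution can be made to obey those constraints without changing its value. This takes two sweeps over the horizon, each with nested iterations and a case analysis of step sizes (their Lemma 4 and appendix).

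We assume none of these facts. Lemma 1 takes the place of the last two, and the equality $f_T=C(d)$ is a by-product of Theorem 1. In particular, the first and third parts follow from our argument.

**Corollary 1.** *Let the assumptions of Section 2 hold.*

*(a) For the incremental costs $m$ from (3), every optimal solution to (5) is optimal to (8), with value $C(d)$.*

*(b) If $\beta$ is feasible to (8) and we take $m_t=\beta_td_t$ instead, then every optimal solution to (5) is feasible to (8), with value $\beta\cdot d$.*

*Proof.* In both cases $m$ satisfies (4). Lemma 1, applied with $x=d[i,j]$, gives feasibility and the value $\sum_tm_t$. For optimality in (a), sum the constraints of (8) over the partition that attains $f_T$. This shows that no feasible value exceeds $f_T=C(d)$. $\square$

## 6 Conclusion

For ELS games with common concave ordering costs and linear holding and backlogging costs, a least-squares fit to the incremental costs gives a core allocation. One perturbation proves this, and no separate argument is needed for zero demands or for the two directions of time.

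We have not addressed the other questions raised in [3], such as testing membership in the core or constructing a population monotonic allocation scheme. Our argument uses the linearity of the holding and backlogging costs in (2) and (7), and we make no claim without it.

## Appendix

**Proof of Proposition 1**

Forming $d$, and forming the allocation from $b$, take $O(nT)$ operations. With running sums, (3) takes $O(T^3)$ operations. We solve (5) in $O(T^2)$ operations by the dynamic program of Agarwal, Phillips and Sadri [1, Section 4], adapted to our weights and bounds.

Let $V_t(p)$ be the minimum of the first $t$ terms of $Q$, subject to $b_t=p$ and to the constraints among $b_1,\dots,b_t$. This function is convex. If $d_1=\dots=d_t=0$, then $m_1=\dots=m_t=0$ and $V_t\equiv0$, and we set $p_t=0$. Otherwise $V_t$ grows quadratically, and we let $p_t$ be its smallest minimizer.

By convexity, given $b_{t+1}=p$, a best choice of $b_t$ is the point of $[p-h_t^+,\,p+h_t^-]$ nearest to $p_t$. Hence $V_1'(p)=d_1p-m_1$ and

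$$
V_{t+1}'(p)=d_{t+1}p-m_{t+1}+
\begin{cases}
V_t'(p+h_t^-),& p<p_t-h_t^-,\\
0,& p_t-h_t^-\le p\le p_t+h_t^+,\\
V_t'(p-h_t^+),& p>p_t+h_t^+.
\end{cases}
$$

By induction, using $V_t'(p_t)=0$, each $V_t'$ is continuous, non-decreasing and piecewise linear with at most $2t-1$ pieces. So $p_t$ and $V_{t+1}'$ can be found in $O(T)$ operations. We then set $b_T=p_T$ and recover $b_{T-1},\dots,b_1$ by the nearest-point rule.

It remains to bound the size of the numbers. Each piece of $V_t'$ has the form $\sum_{s=i}^t\big(d_s(p+\sigma_s)-m_s\big)$ for some $i$, where each $\sigma_s$ is a signed sum of at most $T$ of the costs $h_r^\pm$. Each $p_t$ is zero or the root of a non-constant piece. Each breakpoint and each price $b_t$ is some $p_s$ plus a signed sum of the same kind. All these numbers therefore have polynomial length. $\square$
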